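# The Universal Kernel Bayes Smoother and Its Information Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Bayesian inference learns a state space model from a sample of transitions and a separate sample of measurements, with the aim of filtering and smoothing on arbitrary domains. We determine how far this aim can be met without smoothness assumptions. We construct one smoother that is consistent for every ergodic model that forgets its initial state and has finite mutual information between a state and its observation. It needs no transition density and no mixing rate, and the test length may grow arbitrarily fast relative to the sample size. The information condition is sharp: under any weaker moment condition on the log-likelihood, no consistent smoother exists. A consistent filter, in contrast, needs only the existence of a likelihood. Without a likelihood, even two observations cannot be combined consistently. Finally, we show that consistency at every fixed horizon and consistency on long sequences are each attainable, but not by the same algorithm. In the supplementary materials, we characterize the posterior marginals on tree graphs that can be learned without densities.

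## 1 Introduction

The hidden state of a dynamical system must often be inferred when neither the dynamics nor the sensor has a known form. Kernel Bayesian inference replaces both by examples. Distributions are represented by kernel means, and the sum rule [15] and Bayes' rule [5] are estimated from samples. Nishiyama et al. [10] combined these operations into the *nonparametric kernel Bayes' smoother (nKB-smoother)*. It is trained on pairs of consecutive states and on state-observation pairs, and it is formulated on general domains with no requirement that densities exist.

The available guarantees are much narrower than this formulation. The theorem in [10] concerns a fixed horizon. It assumes that certain conditional expectations lie in a reproducing kernel Hilbert space (RKHS) and are estimated at a given rate. Analyses of kernel Bayes' rule and related filters [5, 7, 19] make similar regularity assumptions. Time-uniform bounds for learned models are known under stronger conditions. Cantelobre et al. [3] assume smooth densities that can be evaluated and that obey two-sided mixing bounds. De Castro et al. [4] need no state examples, but assume finitely many states and a positive transition matrix.

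For regression, Stone [16] showed that a single estimator is consistent for every distribution. We ask for the corresponding theorem for smoothing. Stone's theorem does not apply, because the training data never contain two observations of the same trajectory. Their dependence must be reconstructed by composing estimated operators, and this converges at no guaranteed rate. Thus one cannot simply let a window of observations grow slowly with the sample size.

In this paper we present the *universal kernel Bayes smoother (uKB-smoother)*, its causal version the *uKB-filter*, and matching impossibility theorems. Let $\iota$ be the log-likelihood ratio of one observation, defined in Section 2. For ergodic models that forget their initial state, the results are as follows.

| Assumption on the sensor | Consistent filter | Consistent smoother |
|---|---|---|
| None | impossible | impossible |
| A likelihood exists, with any prescribed sublinear moment of $\iota^+$ | exists | impossible |
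| $\mathbb E\iota<\infty$ (finite mutual information) | exists | exists |

The last row covers every aperiodic positive Harris recurrent signal observed in Gaussian noise, under a logarithmic moment condition. To our knowledge, this is the first universal consistency theorem for smoothing from pair data. The middle row shows that smoothing is strictly harder to learn than filtering. The impossibility results hold even when the dynamics and the law of the whole observation sequence are known.

The algorithm rests on an inequality that bounds the value of *all* observations outside a window by a quantity computed on a finite window. It uses the gap between Birch's bounds on the entropy rate [2]. Related chain-rule arguments control short-memory prediction in [14, 11]. We combine windows by a variant of Lepski's method [9]. The lower bounds hide dependence in fine structure, as in [12, 13], and diagonalize over sample sizes, as in [1].

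## 2 Preliminaries: Kernel Means and State Space Models

**Kernel mean:** Let $\mathcal X,\mathcal Z$ be standard Borel spaces. Let $k$ be a measurable positive-definite kernel on $\mathcal X$ with $k(x,x)\le1$ and separable RKHS $\mathcal H$. Write $\Phi(x)=k(\cdot,x)$. The kernel mean of a distribution is the expectation of $\Phi$. For an $\mathcal H$-valued random variable, $\|U\|_2^2:=\mathbb E\|U\|_{\mathcal H}^2$. Total variation (TV) distance takes values in $[0,1]$.

**State space model:** A model consists of a transition kernel $K$, an invariant law $\mu$, and a measurement kernel $G$. It defines a stationary Markov chain $(X_t)_{t\in\mathbb Z}$ and conditionally independent observations $Z_t\sim G(X_t,\cdot)$. Let $\nu$ be the law of $Z_0$. The model is *ergodic* if $(X_t)$ is an ergodic process. In that case $(X_t,Z_t)$ is ergodic, being a factor of the product of $(X_t)$ with i.i.d. noise.

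**Likelihood & information:** The model *has a likelihood* if the law of $(X_0,Z_0)$ has a density $g$ with respect to $\mu\otimes\nu$. This holds whenever the laws $G(x,\cdot)$ have densities with respect to one $\sigma$-finite measure. Put $\iota:=\log g(X_0,Z_0)$. The model has *finite information* if it has a likelihood and $I(X_0;Z_0)=\mathbb E\iota<\infty$.

**Forgetting:** The model *forgets* if, for every bounded measurable $f$ and for both $b=0$ and $b=\infty$,

$$\lim_{a\to\infty}\mathbb E\Big|\mathbb E[f(X_0)\mid X_{-a},Z_{-a+1:b}]-\mathbb E[f(X_0)\mid Z_{-a+1:b}]\Big|=0.\tag{1}$$

This is qualitative stability of the exact filter and smoother, with no rate. Approximation by simple functions extends (1) to all integrable real or $\mathcal H$-valued $f$.

The next result is due, in essence, to van Handel [17]. Appendix 6.7 gives a short proof of the form used here.

**Proposition 2.1.** *Suppose that the signal is TV-ergodic, i.e., $\beta_r:=\int\|K^r(x,\cdot)-\mu\|_{\rm TV}\,\mu(dx)\to0$, and that there is a likelihood $g>0$. Then the model is ergodic and forgets.*

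## 3 Universal Kernel Bayesian Smoothing

### 3.1 Learning from Transition and Measurement Pairs

The training data $D_n$ consist of two independent samples.

- **Transition sample:** $n$ independent copies $(\tilde X_i,\tilde X_i')$ of $(X_0,X_1)$.
- **Measurement sample:** $n$ independent copies $(X_i^\circ,Z_i^\circ)$ of $(X_0,Z_0)$.

The two pair laws determine the model, so identifiability is never an obstacle.

A *smoother* maps $D_n$ and an independent test sequence $Z_{1:T}$ to estimates $\hat m_1,\dots,\hat m_T\in\mathcal H$. Its risk is

$$R(n,T):=\frac1T\sum_{t=1}^T\big\|\hat m_t-\mathbb E[\Phi(X_t)\mid Z_{1:T}]\big\|_2^2 .$$

For a *filter*, both the estimate and the target at time $t$ use $Z_{1:t}$ in place of $Z_{1:T}$. Time-averaged criteria were used for known models in [18].

A procedure is *long-run consistent* if $R(n,T)\to0$ as $\min(n,T)\to\infty$. It is *fixed-horizon consistent* if $R(n,T)\to0$ as $n\to\infty$ for each $T$. The table in Section 1 refers to long-run consistency.

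### 3.2 The Universal Kernel Bayes Smoother (uKB-smoother)

For a *window* $w=(a,b)$ with $a\ge1$ and $b\ge0$, let

$$m_w:=\mathbb E[\Phi(X_0)\mid Z_{-a+1:b}],\qquad m_w^*:=\mathbb E[\Phi(X_0)\mid X_{-a},Z_{-a+1:b}].$$

The state $X_{-a}$ is at least as informative as all observations before the window, so comparing $m_w^*$ with $m_w$ bounds the value of the past. It is tempting to treat the future by also conditioning on $X_b$. However, a posterior given two states cannot be learned without densities (Theorem 6.2). We instead use

$$\gamma_b:=I(X_0;Z_{b+1}\mid Z_{1:b}),$$

which involves only one state. Define the *certificates*

$$c_F(w):=\|m_w^*\|_2^2-\|m_w\|_2^2,\qquad c_S(w):=c_F(w)+2a\gamma_b.\tag{2}$$

**Lemma 3.1.** *Let $\{-a+1,\dots,b\}\subset\mathcal I\subset\mathbb Z$.*

*(i) If the model has finite information, then $\|\mathbb E[\Phi(X_0)\mid Z_{\mathcal I}]-m_w\|_2^2\le c_S(w)$. If $b=0$ and $\mathcal I\subset\mathbb Z_{\le0}$, the bound holds with $c_F(w)$ for every model.*

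*(ii) If the model forgets, then $\inf_ac_F(a,0)=0$. If it also has finite information, then $\inf_wc_S(w)=0$.*

We estimate these quantities with a finite model. Fix nested partitions $\mathcal A_q$ of $\mathcal X$ and $\mathcal B_q$ of $\mathcal Z$, with at most $q$ cells each, that generate the Borel sets as $q\to\infty$. Take $q=\lceil\log n\rceil$.

Let $\hat\mu$ and $\hat K$ be the cell frequencies and conditional cell frequencies of the transition sample. Let $\hat G$ be the conditional cell frequencies of the measurement sample. Rows without data are uniform. Let $\hat\Phi(A)$ be the average of $\Phi(X_i^\circ)$ over $X_i^\circ\in A$, or zero if there are no such points.

Compute $\hat m_w,\hat m_w^*$ and their squared norms in this finite model, started from $\hat\mu$ at time $-a$. Compute $\hat\gamma_b$ by starting it at time $0$. Conditional means given null events are zero. Substitution in (2) gives $\hat c_F$ and $\hat c_S$.

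**Lemma 3.2.** *Fix $w$. If the model has a likelihood, then $\|\hat m_w(Z_{-a+1:b})-m_w\|_2\to0$ and $\hat c_F(w)\to c_F(w)$ in probability. If it has finite information, then also $\hat c_S(w)\to c_S(w)$ in probability.*

For any given $n$, the estimates on long windows may be wrong, and we do not know which ones. We therefore add the corrections from successive windows one at a time. Each is accepted only while its size on the test sequence agrees with its certificate. Fix an enumeration of the windows, and call $w$ *admissible* if $q^{a+b+2}\le n$.

> **Algorithm 1: The uKB-smoother**
>
> **Input:** $D_n$ and $z_{1:T}$.
>
> **Initialize:** $U_t^0=0$ and $\hat m_t=0$ for all $t$.
>
> **for** $j=1$ to $q$ **do**
>
> 1. Let $w_j=(a_j,b_j)$ be the first admissible window with $\hat c_S(w_j)\le4^{-j}$. If there is none, leave the loop.
> 2. For each $t$ at which the translates of $w_1,\dots,w_j$ all fit in $[1,T]$, set $U_t^j=\hat m_{w_j}(z_{t-a_j+1:t+b_j})$ and $\Delta_t^j=U_t^j-U_t^{j-1}$. For other $t$, set $\Delta_t^j=0$.
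> 3. For each $t$, add $\Delta_t^j$ to $\hat m_t$ if
> $$\frac1t\sum_{r=1}^t\|\Delta_r^j\|_{\mathcal H}^2\le25\cdot4^{-j}.\tag{3}$$
>
> **end**
>
> **Return:** $\hat m_1,\dots,\hat m_T$.

The *uKB-filter* uses only windows with $b=0$, and $\hat c_F$ in place of $\hat c_S$. It is causal. As in [10], both outputs are weighted sums of the feature functions of training states.

### 3.3 Computational Cost

The Gram matrix of the vectors $\hat\Phi(A)$ takes $O(n^2)$ kernel evaluations. There are $O(\log^2n)$ admissible windows. Each certificate is a sum over $O(n)$ configurations of an initial cell and an observation word, and each term requires $O(\log n)$ multiplications of $q\times q$ matrices. Thus training costs $O(n^2)$. The coefficients of all outputs on the vectors $\hat\Phi(A)$ cost a further $T\,\mathrm{polylog}(n)$.

### 3.4 Consistency of Smoothing

The following is our main positive result. It is proved, with the two lemmas, in Appendices 6.1–6.3.

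**Theorem 3.3.** *Consider any ergodic model that forgets. If it has a likelihood, the uKB-filter is long-run consistent. If it has finite information, the uKB-smoother is long-run consistent.*

**Corollary 3.4.** *Let the signal be any stationary, aperiodic, positive Harris recurrent chain. Let $Z_t=h(X_t)+\varepsilon_t\in\mathbb R^d$, with i.i.d. nondegenerate Gaussian noise and measurable $h$ satisfying $\mathbb E\log(1+|h(X_0)|)<\infty$. Then the uKB-filter and the uKB-smoother are long-run consistent.*

Indeed, Proposition 2.1 applies. Moreover, $I(X_0;Z_0)$ is at most the mean Kullback–Leibler divergence of $G(X_0,\cdot)$ from a multivariate Cauchy law, which is finite.

## 4 Impossibility Results

In this section, $\mathcal X$ and $\mathcal Z$ are uncountable and $\Phi$ is injective, as it is for every characteristic kernel. The statements apply to all procedures, whatever their computational cost. The proofs are in Appendices 6.4–6.6.

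### 4.1 The Information Threshold

**Theorem 4.1.** *In each case below there is a family of ergodic models, sharing one signal law and one law of the observation sequence, such that every procedure has $\limsup_nR(n,T_n)>0$ for some member.*

*(a) (No likelihood.) All members forget. The task is filtering or smoothing, and $T_n\ge2$ is any sequence, possibly constant.*

*(b) (Infinite information.) Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\liminf_{u\to\infty}\phi(u)/u=0$. All members forget, have a likelihood, and satisfy $\mathbb E\phi(\iota^+)\le\phi(1)+1$. The task is smoothing, and $T_n\to\infty$ is any sequence.*

*(c) (No forgetting.) All members have finite information. The task is filtering or smoothing, and $T_n\to\infty$ is any sequence.*

Part (a) does not contradict the theorem of [10]. It shows that some hypothesis must replace the regularity assumed there. Part (b) and Theorem 3.3 give the exact threshold.

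**Corollary 4.2.** *For nondecreasing $\phi\ge0$, let $\mathcal M_\phi$ be the class of ergodic models that forget, have a likelihood, and satisfy $\mathbb E\phi(\iota^+)<\infty$. A filter that is long-run consistent throughout $\mathcal M_\phi$ always exists. Such a smoother exists if and only if*

$$\liminf_{u\to\infty}\phi(u)/u>0.$$

### 4.2 Fixed Horizons and Long Sequences

One might hope to strengthen Theorem 3.3 to $\sup_TR(n,T)\to0$. This fails even for very simple sensors.

**Theorem 4.3.** *There is a family of models with one TV-ergodic signal, four observation symbols, and all measurement probabilities at least $1/16$, on which no smoother is both fixed-horizon consistent and long-run consistent.*

On this family, Algorithm 1 is long-run consistent. The forward-backward algorithm in the estimated finite model is fixed-horizon consistent by Lemma 3.2, and therefore fails on long sequences for some member. So does every other method with a fixed-horizon guarantee on this family.

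## 5 Conclusion

Smoothing can be learned from transition and measurement pairs on arbitrary domains, without smoothness, a transition density, or a mixing rate. Among moment conditions on the log-likelihood, finite mutual information is exactly what is required. Filtering requires only a likelihood.

The results are asymptotic, assume training states drawn from the stationary law, and use an algorithm that is not tuned for small samples. The signal in Theorem 4.1(b) is not TV-ergodic. Whether finite information remains necessary within the smaller class of Proposition 2.1 is left open.

## References

[1] T. M. Adams and A. B. Nobel. On density estimation from ergodic processes. *Annals of Probability*, 26, 1998.

[2] J. J. Birch. Approximations for the entropy for functions of Markov chains. *Annals of Mathematical Statistics*, 33, 1962.

[3] T. Cantelobre, C. Ciliberto, B. Guedj, and A. Rudi. Closed-form filtering for non-linear systems. arXiv:2402.09796, 2024.

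[4] Y. De Castro, É. Gassiat, and S. Le Corff. Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. *IEEE Transactions on Information Theory*, 63, 2017.

[5] K. Fukumizu, L. Song, and A. Gretton. Kernel Bayes' rule: Bayesian inference with positive definite kernels. *Journal of Machine Learning Research*, 14, 2013.

[6] P. R. Halmos. In general a measure preserving transformation is mixing. *Annals of Mathematics*, 45, 1944.

[7] M. Kanagawa, Y. Nishiyama, A. Gretton, and K. Fukumizu. Filtering with state-observation examples via kernel Monte Carlo filter. *Neural Computation*, 28, 2016.

[8] A. B. Katok and A. M. Stepin. Approximations in ergodic theory. *Russian Mathematical Surveys*, 22, 1967.

[9] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

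[10] Y. Nishiyama, A. H. Afsharinejad, S. Naruse, B. Boots, and L. Song. The nonparametric kernel Bayes smoother. In *AISTATS*, 2016.

[11] S. Park and S. Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.

[12] Y. Ritov and P. J. Bickel. Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18, 1990.

[13] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

[14] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

[15] L. Song, J. Huang, A. Smola, and K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. In *ICML*, 2009.

[16] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

[17] R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. *Annals of Probability*, 37, 2009.

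[18] R. van Handel. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Processes and their Applications*, 119, 2009.

[19] L. Xu, Y. Chen, A. Doucet, and A. Gretton. Importance weighted kernel Bayes' rule. In *ICML*, 2022.

## 6 Supplementary Materials

We use the convex functions $\Lambda_\kappa(u):=u(\log u-\kappa)^+$ for $\kappa>0$. Finite information gives $\int\Lambda_\kappa(g)\,d\mu\,d\nu\to0$ as $\kappa\to\infty$. Also, $u\log u\le2\Lambda_\kappa(u)$ for $u\ge e^{2\kappa}$. Hence, for any family of densities $h$ on a probability space,

$$\lim_{\kappa\to\infty}\sup_h\int\Lambda_\kappa(h)=0\quad\Longrightarrow\quad\{h\log h\}\text{ is uniformly integrable.}\tag{4}$$

### 6.1 Proof of Lemma 3.1

*(i)* By the Markov property, $m^*_{a,\infty}=\mathbb E[\Phi(X_0)\mid X_{-a},Z_{\mathbb Z}]$. Conditional expectations are orthogonal projections, so

$$\|\mathbb E[\Phi(X_0)\mid Z_{\mathcal I}]-m_w\|_2^2\le\|m^*_{a,\infty}-m_w\|_2^2=c_F(w)+\|m^*_{a,\infty}-m^*_{a,b}\|_2^2.\tag{5}$$

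The filtering claim follows in the same way from $m^*_{a,0}=\mathbb E[\Phi(X_0)\mid X_{-a},Z_{\le0}]$.

To bound the last term of (5), put $d_t:=I(Z_t;X_0,Z_{1:t-1})$ for $t\ge1$. Data processing gives $d_t\le I(X_t;Z_t)<\infty$. Given $X_0$, the variables $(X_{-a},Z_{\le0})$ are independent of $Z_{\ge1}$. Thus $I(Z_t;X_{-a},X_0,Z_{-a+1:t-1})=d_t$. The chain rule and stationarity now give

$$I(X_0;Z_t\mid X_{-a},Z_{-a+1:t-1})=d_t-d_{t+a}.$$

In particular, $d_t$ is nonincreasing. For $t>b$, discarding variables gives $d_t\ge I(Z_{b+1};Z_{1:b})=d_{b+1}-\gamma_b$. Therefore, for $N>b$,

$$I(X_0;Z_{b+1:N}\mid X_{-a},Z_{-a+1:b})=\sum_{t=b+1}^N(d_t-d_{t+a})=\sum_{i=1}^a(d_{b+i}-d_{N+i})\le a\gamma_b.$$

Since $\|\Phi\|_{\mathcal H}\le1$, Pinsker's inequality yields $\|m^*_{a,N}-m^*_{a,b}\|_2^2\le2a\gamma_b$. Let $N\to\infty$ and apply martingale convergence.

*(ii)* We have $c_F(w)=\|m_w^*-m_w\|_2^2$. Martingale convergence and (1) give $c_F(a,0)\to0$ and $\lim_a\lim_bc_F(a,b)=0$. It remains to prove $\gamma_b\to0$.

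Let $f_z:=Kg(\cdot,z)$, which has $\mu$-integral one for almost every $z$. The functions

$$h_b^*(z):=\mathbb E[f_z(X_0)\mid X_{-b},Z_{-b+1:0}],\qquad h_b(z):=\mathbb E[f_z(X_0)\mid Z_{-b+1:0}]$$

are conditional densities of $Z_1$, and

$$\gamma_b=\mathbb E\int(h_b^*\log h_b^*-h_b\log h_b)\,d\nu.$$

By (1) and dominated convergence in $z$, we have $h_b^*-h_b\to0$ in $L^1(\mathbb P\otimes\nu)$. Both functions have integral one, and $u\log u$ is uniformly continuous on bounded intervals. Hence the integrand tends to zero in measure. Jensen's inequality bounds the integrals of $\Lambda_\kappa(h_b^*)$ and $\Lambda_\kappa(h_b)$ by that of $\Lambda_\kappa(g)$. By (4), $\gamma_b\to0$. □

### 6.2 Proof of Lemma 3.2

For $r,r'$ in the unit ball of a normed space and $p,p'\ge0$,

$$\begin{aligned}p\|r-r'\|&\le\|pr-p'r'\|+|p-p'|,\\ \big|p\|r\|^2-p'\|r'\|^2\big|&\le2p\|r-r'\|+|p-p'|.\end{aligned}\tag{6}$$

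**Discretization error:** Let $E_q$ be conditional expectation given $\mathcal A_q$ under $\mu$. Set $K_q=E_qKE_q$ and $\Phi_q=E_q\Phi$. Let $g_q$ be the cell average of $g$ under $\mu\otimes\nu$. These define a stationary model with marginals $\mu,\nu$, whose cell labels form the population version of our finite model. By martingale convergence, $g_q\to g$ and $\Phi_q\to\Phi$ in $L^1$, and $K_q\to K$ strongly in $L^1$, also for vector-valued functions.

Define

$$(Sh)(x,z,\mathbf z):=\int K(x,dx')\,g(x',z)\,h(x',\mathbf z),$$

and define $S_q$ likewise from $K_q,g_q$. Since $g(x,\cdot)$ and $g_q(x,\cdot)$ integrate to one, these operators are contractions from $L^1(\mu\otimes\nu^i)$ to $L^1(\mu\otimes\nu^{i+1})$. For bounded $h$,

$$S_qh-Sh=K_q\big((g_q-g)h\big)+(K_q-K)(gh)\to0.$$

By density, $S_q\to S$ strongly. Similarly, multiplication by $\Phi_q$ is a contraction converging strongly to multiplication by $\Phi$.

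Put $\ell=a+b$, $p=S^\ell1$, and $\psi=S^a(\Phi S^b1)$. Then $p$ is the joint density of the initial state and the next $\ell$ observations. With a bar denoting integration over the initial state,

$$m_w^*=\psi/p,\qquad m_w=\bar\psi/\bar p.$$

Products of strongly convergent contractions converge strongly, so $p_q\to p$ and $\psi_q\to\psi$ in $L^1$. By (6) and boundedness, the discretized $m_w$ converges in $L^2$ of the true law, and both squared norms in (2) converge.

Now assume finite information, and let $\ell\ge1$ be arbitrary. Both $p_q$ and $\bar p_q$ are averages of $\prod_{i=1}^\ell g_q(x_i,z_i)$ over state paths. We use Jensen's inequality, then $(\sum_iy_i-\kappa)^+\le\sum_i(y_i-\kappa/\ell)^+$, and then Jensen's inequality again:

$$\int\Lambda_\kappa(\bar p_q)\le\int\Lambda_\kappa(p_q)\le\ell\int\Lambda_{\kappa/\ell}(g_q)\le\ell\int\Lambda_{\kappa/\ell}(g).$$

By (4), the discretized information $\int p_q\log p_q-\int\bar p_q\log\bar p_q$ converges to $I(X_0;Z_{1:\ell})$. Taking the difference between $\ell=b+1$ and $\ell=b$ gives convergence to $\gamma_b$.

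**Sampling error:** An empirical law on at most $q^2$ cells has expected $\ell^1$ error at most $q/\sqrt n$. Likewise, the empirical means of $\Phi1_A$ have total expected error at most $\sqrt{q/n}$. By (6), the rows of $\hat K,\hat G,\hat\Phi$, weighted by the true cell probabilities, have expected error $O(q/\sqrt n)$.

Couple the estimated and population finite models until their first disagreement. Every state marginal of the population model is given by $\mu$. Hence their path laws of any fixed length have expected TV distance $O(q/\sqrt n)$. By (6), the sampling errors of the conditional mean and of the squared norms vanish. The conditional mean also converges under the true law, because it is bounded and $\bar p_q\to\bar p$.

Finally, two laws on $M$ points at TV distance $\delta$ have entropies differing by at most $\delta\log M$ plus the binary entropy of $\delta$. Here $\log M=O(\log q)$ and $q\log q/\sqrt n\to0$. Thus the sampling error of $\hat\gamma_b$ vanishes in probability. □

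### 6.3 Proof of Theorem 3.3

Write $c$ for $c_S$ in the smoothing case and for $c_F$ in the filtering case. Fix $J\ge1$.

**Stages after $J$:** Apply (3) at the last time at which a stage-$j$ correction is accepted. The accepted corrections of that stage have total squared norm at most $25\cdot4^{-j}T$, for all data. Hence the stages $j>J$ contribute at most $5\cdot2^{-J}$ to $\sqrt{R(n,T)}$.

**The selected windows:** By Lemma 3.1(ii), some $\bar w$ has $c(\bar w)<4^{-J}$. Let $\mathcal W$ be the finite set of windows up to $\bar w$ in the enumeration. For large $n$, these are all admissible and $q\ge J$. By Lemma 3.2, with probability tending to one, $\hat c(\bar w)\le4^{-J}$ and $|\hat c-c|\le4^{-J}$ on $\mathcal W$. On this event the first $J$ stages are executed, and

$$w_j\in\mathcal W,\qquad c(w_j)\le2\cdot4^{-j}\qquad(j\le J).\tag{7}$$

**The first $J$ stages:** Fix one of the finitely many deterministic tuples satisfying (7). Let $\bar\Delta_t^j$ be the time-$t$ translate of $m_{w_j}-m_{w_{j-1}}$, where $m_{w_0}:=0$. Apply Lemma 3.1(i) to both windows, with $\mathcal I=\mathbb Z$ for smoothing and $\mathcal I=\mathbb Z_{\le0}$ for filtering. This gives

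$$\|\bar\Delta_t^j\|_2^2\le2\,(2^{-j}+2^{-j+1})^2=18\cdot4^{-j}.$$

For $j=1$ the bound holds because $\|m_{w_1}\|_2\le1$.

Let $\tau$ be independent and uniform on $\{1,\dots,T\}$, and let $\min(n,T)\to\infty$. By the ergodic theorem, $\tau^{-1}\sum_{r\le\tau}\|\bar\Delta_r^j\|^2$ converges in probability to a number at most $18\cdot4^{-j}$. By Lemma 3.2 and stationarity, $\|\Delta_r^j\|\le\|\bar\Delta_r^j\|+e_r$ with $\sup_r\mathbb Ee_r^2\to0$. Since $18<25$, with probability tending to one all $J$ windows fit at $\tau$ and all $J$ tests (3) succeed there. A finite union bound extends this to the tuple actually selected.

On this event, the first $J$ corrections sum to $U_\tau^J$. Off it, their sum has norm at most $2J$. The selected tuple is independent of the test sequence, so Lemmas 3.1(i) and 3.2 bound the root mean square error of this partial sum by $\sqrt2\,2^{-J}+o(1)$. Thus

$$\limsup_{\min(n,T)\to\infty}\sqrt{R(n,T)}\le(5+\sqrt2)\,2^{-J}.$$

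Let $J\to\infty$. □

### 6.4 Two Tools for the Impossibility Results

**Reduction to one bit:** Each example below has a standard Borel state space and a distinguished function $f$ with values $\pm1$. The uncountable set $\Phi(\mathcal X)$ has two distinct condensation points $h_+,h_-$. The balls of radius $\|h_+-h_-\|/200$ around them have disjoint uncountable Borel preimages. Embed $\{f=1\}$ and $\{f=-1\}$ in these preimages by Borel injections, and embed the observation space in $\mathcal Z$. This preserves all the model properties we use.

There is an affine functional $\lambda$ with $\lambda(h_\pm)=\pm1$ and Lipschitz constant $C=2/\|h_+-h_-\|$. Let $m_t$ be the target kernel mean, and $\theta_t$ the corresponding conditional mean of $f(X_t)$. Let $\hat\theta_t$ be $\lambda(\hat m_t)$ clipped to $[-1,1]$. Then

$$|\hat\theta_t-\theta_t|\le0.01+C\|\hat m_t-m_t\|_{\mathcal H}.\tag{8}$$

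**Open and sealed levels:** In each example, for every *level* $j\ge1$, the signal carries uniform vectors $v_{t,j,1},v_{t,j,2},\ldots\in\{\pm1\}^{L_j}$. They are independent of each other and of the other signal components. The state $X_t$ includes those with time indices $t$ and $t-1$. Set $v_{t,j,0}:=0$.

The only unknown is a sequence $s=(s_j)$ of nonnegative integers. The observation $Z_t$ is generated by a fixed rule from $X_t$ and the selected vectors $v_{t,j,s_j},v_{t-1,j,s_j}$. Its output signs are conditionally independent. Each selected entry affects at most one sign of $Z_t$, through a mean that is affine in that entry. Thus, *within one observation*, a zero vector has the same effect as fresh uniform signs.

Call level $j$ *open* if $s_j=0$, and *sealed* otherwise. Each family consists of the sequences with at most one open level.

**Lemma 6.1.** *Let $F_{n,j}$ be measurable functions of $D_n$ with values in $[-1,1]$. Suppose that $\liminf_n\mathbb E_sF_{n,j}\ge\alpha$ for every $j$ and every $s$ whose only open level is $j$. Then there are a fully sealed $s$ and sequences $n_i,j_i\to\infty$ with $\limsup_i\mathbb E_sF_{n_i,j_i}\ge\alpha$.*

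*Proof.* Given $N=(N_j)$, draw the $s_j$ independently and uniformly from $\{1,\dots,N_j\}$, with $s_j=0$ when $N_j=0$.

The measurement sample uses $2nL_j$ selected signs at level $j$. Given the training states, these arrays are independent across levels. For $N_j>0$, the conditional law of the array is the empirical law of $N_j$ uniform draws from a set of size $4^{nL_j}$. Its expected TV distance from the uniform law is at most

$$e_n(j,N_j):=2^{nL_j}N_j^{-1/2}.$$

An open level is equivalent to an exactly uniform array, so put $e_n(j,0):=0$. The transition sample does not depend on $s$. Hence the mixture laws of $D_n$ under $N$ and $N'$ have TV distance at most

$$\sum_{j:N_j\ne N_j'}\big(e_n(j,N_j)+e_n(j,N_j')\big).\tag{9}$$

Start with $N_j=16^{jL_j}$. For this or any larger value, $e_n(j,N_j)\le2^{-j}$ whenever $j\ge n$. Put $n_0=j_0=0$, and perform these steps for $i=1,2,\dots$

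1. Choose $j_i>\max(j_{i-1},n_{i-1})$ and set $N_{j_i}=0$.
2. By Fatou's lemma, choose $n_i>n_{i-1}$ so that the mixture expectation of $F_{n_i,j_i}$ is at least $\alpha-1/i$.
3. Reset $N_{j_i}$ to an integer, at least its initial value, with $e_{n_i}(j_i,N_{j_i})\le1/i$.

The limiting prior is supported on fully sealed sequences. Rounds after the $i$th change only levels above $n_i$. By (9), the expectation of $F_{n_i,j_i}$ under the limiting prior is at least $\alpha-3/i-4\cdot2^{-n_i}$. By the reverse Fatou lemma, $\limsup_i\mathbb E_sF_{n_i,j_i}$ has prior mean at least $\alpha$. It is therefore at least $\alpha$ for some $s$. □

### 6.5 Proof of Theorem 4.1

In each case we construct a family with three properties.

- The law of $(Z_t)$ is the same for all members.
- If all levels are sealed, then $\theta_t=0$.
- If one level is open, then $\liminf_nT_n^{-1}\sum_t\mathbb E\theta_t^2\ge0.01$.

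These suffice. Suppose $R(n,T_n)\to0$ throughout the family, and put $F_{n,j}:=\mathbb E[T_n^{-1}\sum_t\hat\theta_t^2\mid D_n]$. By the first property, this function does not depend on $s$. By (8), $\liminf_n\mathbb E_sF_{n,j}\ge0.09^2$ when one level is open, whereas $\limsup_n\mathbb E_sF_{n,j}\le0.01^2$ when all are sealed. This contradicts Lemma 6.1.

**Construction for (a) and (b):** Let $L_j$ be nondecreasing. Let $\xi_t$ be i.i.d., with the following independent components: a uniform sign $B_t$, markers $C_{t,j}\sim\mathrm{Bernoulli}(p_j)$, uniform vectors $u_{t,j}\in\{\pm1\}^{L_j}$, and the vectors $v_{t,j,i}$. Set

$$X_t=(\xi_t,\xi_{t-1},\dots),\qquad f(X_t)=B_{t-1}.$$

This is an ergodic Markov chain.

Call $(t,j)$ *active* if $C_{t,j}=1$ and $C_{r,j}=0$ for $t-L_j<r<t$. For inactive $(t,j)$, put $Y_{t,j}=Y'_{t,j}=*$. For active $(t,j)$, let $Y_{t,j}$ and $Y'_{t,j}$ be vectors of conditionally independent signs with respective means

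$$\frac{u_{t,j}+v_{t,j,s_j}}2,\qquad(B_t,\dots,B_{t-L_j+1})\odot\frac{u_{t,j}-v_{t,j,s_j}}2,\tag{10}$$

where $\odot$ is the entrywise product. The observation is $Z_t=(C_{t,j},Y_{t,j},Y'_{t-1,j})_{j\ge1}$.

Given all the $B$'s and $C$'s, the pairs of corresponding entries $(y,y')$ of $Y_{t,j},Y'_{t,j}$ are independent. Let $B$ be the bit used by such a pair. Averaging (10) over $u,v$ shows that its law is

$$\tfrac14\ \text{ at a sealed level},\qquad\tfrac14\big(1+\tfrac14Byy'\big)\ \text{ at an open level}.\tag{11}$$

Active times of one level are at least $L_j$ apart, so the open level uses each $B_t$ at most once. Thus, given the markers, all output signs are independent and uniform in every member. This proves the first property, and (11) proves the second. A bit used by a fully observed open pair has posterior mean $yy'/4$. All other bits have posterior mean zero.

Next we verify forgetting. Let $b\in\{0,\infty\}$ and condition on $Z_{\le b}$, which reveals the markers up to time $b$. By (11), the bits $B_t$ are conditionally independent. Given also these bits, the blocks $(u_{t,j},(v_{t,j,i})_i)$, $t\le0$, are independent. The law of each block depends on the bits only through $B_{t-L_j+1:t}$.

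Let $h(X_0)$ be bounded and depend only on times at least $-J$ and levels at most $J$. It follows that $h(X_0)$ is conditionally independent of $X_{-a}$ when $a\ge J+L_J$. For such $a$,

$$\mathbb E[h(X_0)\mid X_{-a},Z_{-a+1:b}]=\mathbb E[h(X_0)\mid X_{-a},Z_{\le b}]=\mathbb E[h(X_0)\mid Z_{\le b}].$$

Martingale convergence gives (1) for these functions, and they are dense in $L^1(\mu)$.

**Part (a):** Take $L_j=p_j=1$. If level $j$ is open, then $\theta_t=Y_{t-1,j}Y'_{t-1,j}/4$ for $2\le t\le T$, for both filtering and smoothing. The time-averaged mean square is $(T-1)/(16T)\ge1/32$.

**Part (b):** By the hypothesis on $\phi$, choose integers with $L_1\ge2$, $L_{j+1}\ge2L_j$, and $\phi(13L_j)\le2^{-j}L_j$. Set $p_j=1/(4L_j)$. Level $j$ uses a given bit with probability $L_jp_j(1-p_j)^{L_j-1}\ge3/16$. When it is open, the limiting time average of $\mathbb E\theta_t^2$ for smoothing is therefore at least $3/256>0.01$.

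It remains to check the moment. The level components of $Z_0$ are independent. Component $j$ equals $(0,*,*)$ with probability at least $1-1/(2L_j)$. Each other possible value contains at most $L_j$ signs and can be produced by a marker pattern on $[-L_j,0]$ with at most three ones. Its probability is therefore at least

$$p_j^3(1-p_j)^{L_j+1}2^{-L_j}\ge e^{-6L_j}.$$

Since $\sum_j1/L_j\le1$, almost surely only finitely many components differ from $(0,*,*)$. Hence $Z_0$ is countably valued, a likelihood exists, and $\iota\le-\log\nu(\{Z_0\})$.

If no component differs, then $\iota\le\sum_j1/L_j\le1$. If the highest one that differs is $j$, then $\iota\le1+6\sum_{i\le j}L_i\le13L_j$. Consequently,

$$\mathbb E\phi(\iota^+)\le\phi(1)+\sum_j\frac{\phi(13L_j)}{2L_j}\le\phi(1)+1.$$

**Part (c):** A generic invertible measure-preserving transformation of $[0,1]$ is weakly mixing [6] and rigid [8]. Rigidity means that some sequence of its powers converges strongly to the identity on $L^2$. Coding a set of measure $1/2$ gives a stationary, weakly mixing, mean-zero sign process $(B_t)$, with $\mathbb E|B_{-r_i}-B_0|^2\to0$ for some strictly increasing positive integers $r_i$.

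Use this process in the construction above, and add independent copies $B^{(1)},B^{(2)},\dots$ to $\xi$. The past $X_t$ is still a stationary Markov chain. It is ergodic, because countable products of weakly mixing processes are ergodic. Take $L_j=1$ and $p_j=2^{-j}$, and replace the second mean in (10) by

$$\tfrac13\big(B_tu_{t,j}+(B_t^{(j)}-B_t)v_{t,j,s_j}\big).$$

Given the sign processes and the markers, the active pairs are independent with uniform marginals. Their correlation is $B_t/6$ at an open level and $B_t^{(j)}/6$ at a sealed level. The levels thus read independent copies of one process in every member, and none reads $B$ when all are sealed. This proves the first two properties. The entropy of $Z_0$ is at most $\sum_jO(j2^{-j})<\infty$, so the information is finite.

Suppose level $j$ is open. Put $V_t=6\cdot2^jY_{t,j}Y'_{t,j}$ at active times and $V_t=0$ otherwise. Given $B$, these variables are independent and bounded, with means $B_t$. Hence $N^{-1}\sum_{i\le N}V_{t-1-r_i}\to B_{t-1}$ in $L^2$. The target bit is thus approximated arbitrarily well from finitely many past observations. For both tasks, the time average of $\mathbb E\theta_t^2$ tends to one. □

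### 6.6 Proof of Theorem 4.3

Put $\delta_j=10^{-j}$. Let $(W_{t,j})_t$, $j\ge1$, be independent stationary chains with marginals $\mathrm{Bernoulli}(\delta_j)$. At each step, chain $j$ is redrawn from its marginal with probability $\eta_j>0$, chosen below, and otherwise stays unchanged.

Let $\xi_t$ consist of $(W_{t,j})_j$ and the following independent i.i.d. components: an index $J_t$ with $\mathbb P(J_t=j)=2^{-j}$, a uniform sign $u_t$, and the signs $v_{t,j,i}$, with $L_j=1$. Set $X_t=(\xi_t,\xi_{t-1})$. This signal is TV-ergodic, since $\beta_{r+1}\le\sum_j2\delta_j(1-\eta_j)^r\to0$. Let $f(X_t)=1$ if $W_{t,j}=0$ for all $j$, and $f(X_t)=-1$ otherwise.

Put $\sigma_t=u_t$ if $W_{t,J_t}=1$, and $\sigma_t=v_{t,J_t,s_{J_t}}$ otherwise. Let $Y_t,Y_t'$ be conditionally independent signs with mean $\sigma_t/2$, and let $Z_t=(Y_t,Y'_{t-1})$. Every measurement probability is at least $1/16$.

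Given $W$, the pairs $(Y_t,Y_t')$ are independent with uniform marginals. If all levels are sealed, their correlation is $1/4$. Call the resulting observation law $Q$. In this case $Z$ is independent of $W$, so

$$\theta_t=2\prod_j(1-\delta_j)-1\ge7/9.\tag{12}$$

If only level $j$ is open, the correlation is $1/4$ when $W_{t,j}=1$ and $(1-2^{-j})/4$ when $W_{t,j}=0$. Let $Q_j$ be the observation law with the latter correlation at all times. Put $\epsilon=0.01$. By the law of large numbers, there are $T_j\ge j$ and an event $A_j$ of $Z_{1:T_j}$ with $Q(A_j)\ge1-\epsilon$ and $Q_j(A_j)\le\epsilon\delta_j$. Choose $\eta_j=\epsilon\delta_j/T_j$.

Consider a model whose only open level is $j$. With probability at least $\delta_j/2$, chain $j$ equals one throughout $[0,T_j]$. Hence the law of $Z_{1:T_j}$ dominates $(\delta_j/2)Q$. Also, for $1\le t\le T_j$,

$$\mathbb P(f(X_t)=1,\ A_j)\le Q_j(A_j)+T_j\eta_j\le2\epsilon\delta_j.$$

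The posterior probability of $f(X_t)=1$, averaged under $Q$, is therefore at most $4\epsilon+\epsilon$. Thus this model's smoother satisfies $\mathbb E_Q\theta_t\le-0.9$.

Define $F_{n,j}:=-\mathbb E_Q[T_j^{-1}\sum_t\hat\theta_t\mid D_n]$, where the test sequence has length $T_j$. Fixed-horizon consistency, the domination above, and (8) give $\liminf_n\mathbb E_sF_{n,j}\ge0.89$ whenever only level $j$ is open. Lemma 6.1 provides a fully sealed model with $\limsup_i\mathbb E_sF_{n_i,j_i}\ge0.89$.

In that model, $Q$ is the true observation law, and $n_i,T_{j_i}\to\infty$. Long-run consistency, (8), and (12) would make this limit superior negative. This is a contradiction. □

### 6.7 Proof of Proposition 2.1

The condition $\beta_r\to0$ implies mixing, and hence ergodicity. To prove forgetting, define

$$\rho:=\mathbb P(X_0\in\cdot\mid X_{-r},X_r),\qquad\rho':=\mathbb P(X_0\in\cdot\mid X_{-r},X_r,Z_{-r+1:r-1}).$$

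Comparing the laws of $(X_{-r},X_0,X_r)$ and $(X_{-r},X_r)$ with product laws gives $\mathbb E\|\rho-\mu\|_{\rm TV}\le3\beta_r$. Since $g>0$, Bayes' formula shows that $\rho'$ and $\rho$ are almost surely equivalent.

For a probability measure $\pi$, let $\omega_\kappa(\pi):=\kappa^{-1}(\pi\wedge\kappa\mu)(\mathcal X)\in[0,1]$. As $\kappa\downarrow0$, $\omega_\kappa(\rho')$ increases to the $\mu$-measure of the set where the absolutely continuous part of $\rho'$ has positive density. By equivalence, this is at least $1-\|\rho-\mu\|_{\rm TV}$. Given $\epsilon>0$, we can therefore fix $r$ and $\kappa\in(0,1]$ with $\mathbb E\omega_\kappa(\rho')\ge1-\epsilon$.

Let $\mathcal G=\sigma(Z_{\le b})$, where $b\in\{0,\infty\}$. Given $\mathcal G$, the signal is Markov. Let $Q_t$ be its kernel from time $t$ to time $t+r$. For $t\le-2r$, the measure $Q_t(X_t,\cdot)$ is a conditional expectation of a translate of $\rho'$. Since $\omega_\kappa$ is concave, $\mathbb E\omega_\kappa(Q_t(X_t,\cdot))\ge1-\epsilon$.

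Call $x$ *bad* if $\omega_\kappa(Q_t(x,\cdot))<3/4$. Then $X_t$ is bad with probability at most $4\epsilon$. The rows of $Q_t$ at any two points that are not bad share mass at least $\kappa/2$.

For $t\ge-a$, let $\pi_t=\mathbb P(X_t\in\cdot\mid X_{-a},\mathcal G)$, $\pi_t'=\mathbb P(X_t\in\cdot\mid\mathcal G)$, and $\delta_t=\|\pi_t-\pi_t'\|_{\rm TV}$. Both laws evolve by the same kernels, so $\delta_t$ is nonincreasing. The positive and negative parts of $\pi_t-\pi_t'$ each put mass at least $\delta_t-\pi_t(\mathrm{bad})-\pi_t'(\mathrm{bad})$ outside the bad set. Coupling these portions gives, for $-a\le t\le-2r$,

$$\mathbb E\delta_{t+r}\le\mathbb E\delta_t-\tfrac\kappa2(\mathbb E\delta_t-8\epsilon).$$

Iterating yields $\limsup_{a\to\infty}\mathbb E\delta_0\le8\epsilon$, and $\epsilon$ was arbitrary. The first conditional expectation in (1) equals $\pi_0(f)$ by the Markov property. The second converges to $\pi_0'(f)$ by martingale convergence. □

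### 6.8 Marginal Kernel Mean Estimation on Tree Graphs

Nishiyama et al. [10] also consider tree graphs. Take a finite tree with at least one edge and an $\mathcal X$-valued variable at each vertex. The joint law is generated from a root by arbitrary Markov kernels. The data are independent samples of size $n$ from the edge marginals. Assume that $\mathcal X$ is uncountable and $\Phi$ is injective.

**Theorem 6.2.** *Let $O$ be the set of observed vertices, let $x\notin O$ be a vertex, and let $\mathcal C$ be its connected component after deleting $O$. An estimator of $\mathbb E[\Phi(X_x)\mid X_O]$ that is $L^2$-consistent for every such law exists if and only if $\mathcal C$ has at most one neighbor in $O$.*

*Proof.* If there is no neighbor, then $O$ is empty and a sample mean suffices.

If there is one neighbor $o$, the target is $(K_1\cdots K_\ell\Phi)(X_o)$, where the $K_i$ are the conditional expectation operators along the path from $o$ to $x$. Their discretizations are strongly convergent contractions between the $L^1$ spaces of the vertex marginals. Hence the discretized product converges. Its expected sampling error is $O(q/\sqrt n)$, as in Appendix 6.2. Boundedness gives convergence in $L^2$.

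If there are two distinct neighbors, use the variables of Theorem 4.1(a). Put the same copy of $\xi_0$ at every vertex of $\mathcal C$. Put $(Y_{0,j})_j$ at one neighbor, $(Y'_{0,j})_j$ at the other, and constants elsewhere. This law is Markov on the tree. The training data again use $2n$ selected signs per level, each at most once, so the proof of Lemma 6.1 applies unchanged.

By (11), the observed variables have the same law in all members. The posterior mean of $B_0$ is zero when all levels are sealed, and has absolute value $1/4$ when one is open. The argument at the start of Appendix 6.5 then rules out a consistent estimator. □
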